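\documentclass[authoryear,preprint,3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tod}{\overset{\mathcal{D}}{\longrightarrow}}

\begin{document}
\begin{frontmatter}

\title{Hazard Rate Deconvolution for Associated Data:\\ A Short Proof of Asymptotic Normality, with a Corrected Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lifetimes are often dependent and recorded with additive error. Benjrada (2025) states a central limit theorem for the deconvolution estimator of the hazard rate when the lifetimes are associated and the errors are ordinary smooth of order $\beta$. That statement needs a correction. One of its hypotheses holds for no kernel, and without that hypothesis the conclusion is false. We prove the corrected theorem, which has rate $(nh_n^{2\beta+1})^{1/2}$ and a one-term variance, under weaker conditions than the remaining hypotheses. The proof conditions on the lifetimes. This leaves a sum of independent bounded variables and a remainder that a one-line variance inequality shows to be negligible. No blocking and no limit theorem for dependent variables is needed.
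\end{abstract}

\end{frontmatter}

\section{Introduction}

The hazard rate measures the risk that a unit which has survived to age $x$ fails immediately afterwards. For a lifetime with density $f$ and distribution function $F$, it equals
\[
\lambda(x)=\frac{f(x)}{1-F(x)},\qquad F(x)<1 .
\]
When lifetimes are measured imprecisely, $\lambda$ has to be recovered from the \textit{convolution model}
\[
Y_j=X_j+e_j,\qquad j=1,\dots,n .
\]
Here $\{X_j\}$ is strictly stationary with marginal density $f$. The errors $e_j$ are i.i.d.\ with known density $r$ and are independent of $\{X_j\}$. We write $g$ and $G$ for the density and distribution function of $Y_1$. The dependence among the $X_j$ is of the following kind, due to \cite{Esary1967}.

\begin{definition}
The sequence $\{X_j\}$ is \textit{associated} if $\Cov(U,V)\ge0$ whenever $U$ and $V$ are square-integrable, coordinatewise nondecreasing functions of finitely many $X_j$.
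\end{definition}

The deconvolving kernel density estimator goes back to \cite{Stefanski1990}, among others. Its asymptotic normality was proved by \cite{Fan1991} for independent data and by \cite{Masry2003} for associated data. \cite{Kulik2008} treated linear processes by martingale approximation, and \cite{ElGhini2012} treated random fields by a dependent version of Lindeberg's method. Hazard rate estimation under measurement error and censoring was studied by \cite{Comte2018}.

\cite{Benjrada2025} considers the plug-in hazard estimator $\lambda_n$ for associated lifetimes. The main result of that paper, Theorem 11, asserts that
\begin{equation}\label{printed}
\sqrt{nh_n^{2\beta}}\,\bigl(\lambda_n(x)-E\lambda_n(x)\bigr)\tod\mathcal N\bigl(0,\sigma^2(x)\bigr)
\end{equation}
under hypotheses labelled (H1)--(H6) and the condition $nh_n^{2\beta}\to\infty$. Here $h_n$ is the bandwidth, $\beta$ is the order of the error density, and, with constants $D_1,D_2$ recalled below,
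\begin{equation}\label{printedvar}
\sigma^2=\frac{D_2\,g}{(1-F)^2}-\frac{2D_2\,fG}{(1-F)^3}+\frac{D_1^2f^2G(1-G)}{(1-F)^4}.
\end{equation}

\textit{As printed, this theorem is true only vacuously.} Hypothesis (H2)-3 asks that the Fourier transform of the kernel be $O(t)$ at the origin, where it equals $1$. If that hypothesis is deleted, or read as $1+O(t)$, then \eqref{printed} is false. Proposition \ref{fail} shows that three changes are needed:
\begin{itemize}
\item The normalization must be $(nh_n^{2\beta+1})^{1/2}$, as is usual for the density estimator.
\item Only the first term of \eqref{printedvar} belongs in the variance.
\item $E\lambda_n(x)$ need not exist. We center either at the ratio of the expectations or at the expectation of the regularized estimator. That ratio and that estimator both appear in \cite{Benjrada2025}.
\end{itemize}
Theorem \ref{an} is the statement with these changes. It covers every process, error law, kernel and bandwidth allowed by the remaining hypotheses.

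The argument in \cite{Benjrada2025} aims at a bivariate limit theorem for the numerator and denominator of $\lambda_n$. It takes the variance of the numerator from \cite{Masry2003}, splits covariance sums into near and far lags, and cuts the sample into large and small blocks. We avoid all of these steps by conditioning on the whole sequence $\{X_j\}$, which makes the observations independent. The conditional mean of the density estimator is an ordinary kernel estimator, and its fluctuations are so much smaller than those caused by the errors that a crude bound suffices.

The conditioning device is not new. \cite{vanEs2003} use it to bound the variance of a volatility density estimator, and it rests on an identity of \cite{Stefanski1990}. A related separation of noise from dependence appears in the risk bounds of \cite{Comte2008}. Our contribution is to draw the limit law from it. The closest proof of normality known to us is that of \cite{Kulik2008}, and our treatment of the conditional variance resembles his. He conditions on the past, and therefore needs the martingale central limit theorem, an $L^1$ bound for the deconvolving kernel, and a partial-sum estimate for linear processes. None of these is needed here. Our only use of association is a monotonicity argument of \cite{Newman1980}, which we reproduce.

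The plan is as follows:
\begin{itemize}
\item \textbf{Section 2} defines the estimators and lists the assumptions.
\item \textbf{Section 3} states the results.
\item \textbf{Section 4} notes the limits of the method.
\item \textbf{Section 5} gives the proofs.
\end{itemize}

\section{Estimates and Assumptions}

\subsection{Estimation}

For integrable $\zeta$, put $\phi_\zeta(t)=\int\ee^{its}\zeta(s)\,ds$. Let $k$ be a probability density with distribution function $K$, and let $h=h_n\in(0,1]$ tend to $0$. Define the real-valued functions
\[
W_h(y)=\frac1{2\pi}\int\ee^{-ity}\frac{\phi_k(t)}{\phi_r(t/h)}\,dt,
\qquad
M_h(y)=\int_{-\infty}^yW_h(u)\,du .
\]
Lemma \ref{lemM} shows that the second integral converges, at least as an improper integral. The estimators of $f$ and $F$ are
\[
f_n(x)=\frac1{nh}\sum_{j=1}^nW_h\Bigl(\frac{x-Y_j}h\Bigr),
\qquad
F_n(x)=\frac1n\sum_{j=1}^nM_h\Bigl(\frac{x-Y_j}h\Bigr).
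\]
\cite{Benjrada2025} gives a plain and a regularized estimator of $\lambda$, and treats them as interchangeable for large $n$:
\[
\lambda_n(x)=\frac{f_n(x)}{1-F_n(x)},
\qquad
\lambda_n^*(x)=\frac{f_n(x)}{\max\{1-F_n(x),\epsilon_n\}},\quad 0<\epsilon_n<1 .
\]
We set $\lambda_n(x)=0$ if $F_n(x)=1$.

\subsection{Assumptions and Notation}

We fix $x$ with $F(x)<1$. The letter $C$ stands for finite constants that depend only on the model and the kernel.

\subsection*{(\textbf{A1}) The Error Density}
The function $\phi_r$ has no real zero, and $t^\beta\phi_r(t)\to\beta_1$ as $t\to+\infty$, for some real $\beta>3/2$ and some complex $\beta_1\ne0$.

\subsection*{(\textbf{A2}) The Kernel}
The function $|t|^\beta\phi_k(t)$ belongs to $L^1(\R)\cap L^2(\R)$.

\subsection*{(\textbf{A3}) The Dependence}
The sequence $\{X_j\}$ is associated and square integrable, and
\[
\Gamma:=\Var(X_1)+2\sum_{j\ge2}\Cov(X_1,X_j)<\infty .
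\]

\medskip
We use the notation
\[
c_n=\sqrt{nh^{2\beta+1}},\qquad
D_2=\frac1{2\pi|\beta_1|^2}\int|t|^{2\beta}|\phi_k(t)|^2dt,\qquad
\tau^2(x)=\frac{D_2\,g(x)}{[1-F(x)]^2}.
\]

\subsection{Comments on hypotheses}

Since $\phi_r$ is continuous and $\phi_r(-t)=\overline{\phi_r(t)}$, (A1) gives
\begin{equation}\label{twosided}
C^{-1}(1+|t|)^{-\beta}\le|\phi_r(t)|\le C(1+|t|)^{-\beta},\qquad t\in\R .
\end{equation}
Thus $\phi_r$ is integrable, and by (A2) so is $(1+|t|)\phi_k(t)$. By Fourier inversion we may take $r$ and $k$ continuous and vanishing at infinity. Then $r$ is bounded and uniformly continuous, while $k$ and $K$ are bounded and Lipschitz. For $g$ we use the continuous version $g(x)=E\,r(x-X_1)$.

Each of our assumptions follows from those of \cite{Benjrada2025}. Hypothesis (H1) there is (A1) with $\beta$ a positive even integer and $\beta_1>0$. Conditions (H3)-2 and (H3)-4 are (A2). Condition (H5)-2, in which second moments are implicit, asks that $\sum_jj^\mu\Cov(X_1,X_j)<\infty$ for some $\mu>1$, and so implies (A3). The main theorem does not use the moment conditions in (H2), the derivative conditions (H4), or the block conditions (H6).

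\begin{example}\label{ex}
Let the $X_j$ be i.i.d.\ standard normal, let $r(u)=\ee^{-|u|}/2$, let $k$ be the standard normal density, and let $h=n^{-1/5}$. Then $\phi_r(t)=(1+t^2)^{-1}$, so $\beta=2$, $\beta_1=1$ and $nh^{2\beta}\to\infty$. Assumptions (A1)--(A3) hold. So does every part of (H1)--(H6) except (H2)-3; in (H6) one may take $q_n=u_n=\lceil\log(n+1)\rceil$. Here $W_h=k-h^{-2}k''$, that is,
\begin{equation}\label{explicit}
W_h(y)=k(y)\bigl[1+h^{-2}(1-y^2)\bigr],\qquad M_h(y)=K(y)+h^{-2}y\,k(y).
\end{equation}
\end{example}

\section{Main Results}

We first compare the variances of $f_n$ and $F_n$, and then give the limit law of the hazard estimators.

\subsection{The Quadratic Mean Convergence}

\begin{theorem}\label{variance}
Under (A1)--(A3),
\[
c_n^2\Var f_n(x)\to D_2\,g(x)
\qquad\text{and}\qquad
c_n^2\Var F_n(x)\le Ch^2 .
\]
\end{theorem}

The fluctuations of the denominator are therefore negligible on the scale of the numerator. This is why no joint limit theorem is required. The natural centering, which is well defined for large $n$, is
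\[
\tilde\lambda_n(x)=\frac{Ef_n(x)}{1-EF_n(x)} .
\]

\subsection{The Asymptotic Normality}

\begin{theorem}\label{an}
Assume (A1)--(A3) and $nh^{2\beta-1}\to\infty$.

1) We have
\[
\sqrt{nh^{2\beta+1}}\,\bigl(\lambda_n(x)-\tilde\lambda_n(x)\bigr)\tod\mathcal N\bigl(0,\tau^2(x)\bigr).
\]

2) Suppose that $\limsup\epsilon_n<1-F(x)$ and $\epsilon_n^2\,nh^{2\beta-1}\to\infty$. Then $E\lambda_n^*(x)-\tilde\lambda_n(x)=o(c_n^{-1})$ and
\[
\sqrt{nh^{2\beta+1}}\,\bigl(\lambda_n^*(x)-E\lambda_n^*(x)\bigr)\tod\mathcal N\bigl(0,\tau^2(x)\bigr).
\]
\end{theorem}

\begin{remark}
The bandwidth condition is weaker than $nh^{2\beta}\to\infty$. Part 2) allows any constant $\epsilon_n=\epsilon<1-F(x)$, and it allows $\epsilon_n=\sqrt{h_n}$ when $nh^{2\beta}\to\infty$. The density $f$ need not be continuous or bounded. If $g(x)=0$, the limit is the point mass at $0$.
\end{remark}

To center at $\lambda(x)$, the bias must be negligible after normalization. This requires an upper bound on the bandwidth, which is absent from Corollary 12 of \cite{Benjrada2025}.

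\begin{corollary}\label{better}
In the setting of Theorem \ref{an}, suppose that $f$ has two bounded derivatives, that $\int s^2k(s)\,ds<\infty$ and $\int sk(s)\,ds=0$, and that $nh^{2\beta+5}\to0$. Then
\[
\sqrt{nh^{2\beta+1}}\,\bigl(\lambda_n(x)-\lambda(x)\bigr)\tod\mathcal N\bigl(0,\tau^2(x)\bigr).
\]
\end{corollary}

The last result justifies the three changes made to \eqref{printed}. It plays no part in the proof of Theorem \ref{an}.

\begin{proposition}\label{fail}
1) In the setting of Theorem \ref{an}, let $g(x)>0$. For every real sequence $m_n$ and every $A>0$,
\[
P\Bigl(\sqrt{nh^{2\beta}}\,|\lambda_n(x)-m_n|\le A\Bigr)\to0 .
\]
The same holds for $\lambda_n^*(x)$, with $\epsilon_n$ as in Theorem \ref{an}. Hence no deterministic centering gives a limit law at the rate in \eqref{printed}. In Example \ref{ex} this applies at every $x$.

2) In Example \ref{ex}, the expression \eqref{printedvar} is negative at $x=0$.

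3) In Example \ref{ex}, $E\lambda_n(x)$ is undefined for every $n$ and $x$.
\end{proposition}

\section{Future Directions}

The dependent part of $f_n$ contributes $O(h^{2\beta-3})$ to the normalized variance, and this is the source of the restriction $\beta>3/2$. Rougher errors, such as exponential ones, would need a finer bound than Lemma \ref{lemLip}. For supersmooth errors the conditioning still applies, but Lemma \ref{lemW} would need a replacement. Both cases lie outside the theorem of \cite{Benjrada2025}, and we make no claim about them.

\section{Proofs and Auxiliary Results}

Besides elementary probability and Fourier analysis, we use one classical fact.

\medskip\noindent
\textbf{Wiener's lemma} \citep[see][Chapter 1]{Reiter2000}. \textit{If $r\in L^1(\R)$ and $\phi_r$ has no zero on a compact interval $I$, then some $a\in L^1(\R)$ satisfies $\phi_a=1/\phi_r$ on $I$.}

\medskip\noindent
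It is needed only for $F_n$, and only because the errors are not assumed to have moments. If $Ee_1^2<\infty$, one can simply take for $\phi_a$ the product of $1/\phi_r$ and a smooth cutoff.

The first lemma contains everything we use about association. The argument is that of \cite{Newman1980}.

\begin{lemma}\label{lemLip}
Under (A3), if $\psi:\R\to\R$ is Lipschitz with constant $\ell$, then
\[
\Var\Bigl(\frac1n\sum_{j=1}^n\psi(X_j)\Bigr)\le\frac{\Gamma\ell^2}n .
\]
\end{lemma}

\begin{proof}
Put $U=\ell\sum_{j\le n}X_j$ and $V=\sum_{j\le n}\psi(X_j)$. Both $U+V$ and $U-V$ are nondecreasing in each $X_j$. So $0\le\Cov(U+V,U-V)=\Var U-\Var V$, and $\Var U\le n\Gamma\ell^2$.
\end{proof}

The next two lemmas concern a single error variable. The first collects standard computations \citep[cf.][]{Stefanski1990,Fan1991}.

\begin{lemma}\label{lemW}
Under (A1) and (A2), we have $\|W_h\|_\infty\le Ch^{-\beta}$ and $EW_h\bigl(\frac{z-e_1}h\bigr)=k(z/h)$. Moreover, as $h\to0$,
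\[
v_h(z):=h^{2\beta-1}\Var W_h\Bigl(\frac{z-e_1}h\Bigr)\to D_2\,r(z)\qquad\text{uniformly in }z\in\R .
\]
\end{lemma}

\begin{proof}
The function $w_h=h^\beta W_h$ is the inverse Fourier transform of $h^\beta\phi_k(t)/\phi_r(t/h)$. By \eqref{twosided}, this ratio is dominated by $C(1+|t|)^\beta|\phi_k(t)|\in L^1\cap L^2$, which gives the bound on $W_h$. The formula for the mean follows from Fubini's theorem, since $E\,\ee^{ite_1/h}=\phi_r(t/h)$.

For $t\neq0$ the ratio converges, by (A1), to a limit of modulus $|t|^\beta|\phi_k(t)|/|\beta_1|$. By dominated convergence and Plancherel's theorem, $w_h$ converges in $L^2$ to a function $w$ with $\int w^2=D_2$. Hence $w_h^2\to w^2$ in $L^1$. Now
\[
v_h(z)=\int w_h(y)^2\,r(z-hy)\,dy-h^{2\beta-1}k(z/h)^2 .
\]
Let $\omega$ be the modulus of continuity of $r$, which is bounded. Then
\[
\sup_z|v_h(z)-D_2r(z)|\le\|r\|_\infty\|w_h^2-w^2\|_1+\int w(y)^2\omega(h|y|)\,dy+Ch^{2\beta-1}\to0 .\qedhere
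\]
\end{proof}

\begin{lemma}\label{lemM}
Under (A1) and (A2), the function $M_h$ is well defined and bounded. For all $z\in\R$,
\[
EM_h\Bigl(\frac{z-e_1}h\Bigr)=K(z/h),\qquad
E\Bigl[M_h\Bigl(\frac{z-e_1}h\Bigr)^2\Bigr]\le Ch^{1-2\beta}.
\]
\end{lemma}

\begin{proof}
Choose $a\in L^1$ with $\phi_a=1/\phi_r$ on $[-1,1]$. By \eqref{twosided} we can write $1/\phi_r(s)=\phi_a(s)-is\,\rho(s)$, where $\rho=0$ on $[-1,1]$ and $|\rho(s)|\le C|s|^{\beta-1}$. Put
\[
b_h(z)=\frac1{2\pi}\int\ee^{-isz}\rho(s)\phi_k(hs)\,ds .
\]
By (A2), $b_h$ is continuously differentiable and vanishes at infinity. Plancherel's theorem gives
\[
\|b_h\|_2^2\le C\int|s|^{2\beta-2}|\phi_k(hs)|^2ds\le Ch^{1-2\beta}.
\]
Substituting $t=hs$ in the definition of $W_h$, we find
\[
\frac1hW_h(z/h)=\int a(u)\,\frac1hk\Bigl(\frac{z-u}h\Bigr)du+b_h'(z),
\quad\text{so}\quad
M_h(z/h)=\int a(u)K\Bigl(\frac{z-u}h\Bigr)du+b_h(z).
\]
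The last integral has modulus at most $\|a\|_1$. Thus $M_h$ is bounded, and the second moment in the statement is at most $2\|a\|_1^2+2\|r\|_\infty\|b_h\|_2^2\le Ch^{1-2\beta}$.

For the mean, integrate the identity of Lemma \ref{lemW} over $[z',z]$ and let $z'\to-\infty$, using bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{variance}]
Let $\X=\sigma(X_1,X_2,\dots)$. Given $\X$, the $Y_j$ are independent. Lemmas \ref{lemW} and \ref{lemM}, applied with $z=x-X_j$, give
\begin{align}
E[f_n(x)\mid\X]&=\frac1{nh}\sum_{j=1}^nk\Bigl(\frac{x-X_j}h\Bigr),
&c_n^2\Var(f_n(x)\mid\X)&=\frac1n\sum_{j=1}^nv_h(x-X_j)=:V_n,\label{condf}\\
E[F_n(x)\mid\X]&=\frac1n\sum_{j=1}^nK\Bigl(\frac{x-X_j}h\Bigr),
&c_n^2\Var(F_n(x)\mid\X)&\le Ch^2 .\label{condF}
\end{align}
The two conditional means are averages of Lipschitz functions of the $X_j$, with constants $Ch^{-2}$ and $Ch^{-1}$. By Lemma \ref{lemLip} and $\beta>3/2$,
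\begin{equation}\label{latent}
c_n^2\Var E[f_n(x)\mid\X]\le Ch^{2\beta-3}\to0,
\qquad
c_n^2\Var E[F_n(x)\mid\X]\le Ch^{2\beta-1}\le Ch^2 .
\end{equation}

By Lemma \ref{lemW}, $V_n$ differs from $D_2\,n^{-1}\sum_jr(x-X_j)$ by at most a deterministic $o(1)$. The function $r$ is a uniform limit of Lipschitz functions, so Lemma \ref{lemLip} shows that the variance of $n^{-1}\sum_jr(x-X_j)$ tends to $0$. Its mean is $g(x)$. Therefore
\begin{equation}\label{Vn}
V_n\to D_2\,g(x)\quad\text{in quadratic mean}.
\end{equation}
Both assertions now follow from $\Var Z=E\Var(Z\mid\X)+\Var E[Z\mid\X]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{an}]
We omit the argument $x$ of the estimators and write $\|Z\|=(EZ^2)^{1/2}$.

\textbf{The numerator.} Let $T_n=c_n(f_n-Ef_n)$. By \eqref{condf} and \eqref{latent},
\[
\Bigl\|T_n-\sum_{j=1}^n\xi_j\Bigr\|\to0,
\qquad\text{where}\quad
\xi_j=\frac{h^\beta}{\sqrt{nh}}\Bigl[W_h\Bigl(\frac{x-Y_j}h\Bigr)-k\Bigl(\frac{x-X_j}h\Bigr)\Bigr].
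\]
Given $\X$, the $\xi_j$ are independent and centered, and their variances add up to $V_n$. By Lemma \ref{lemW}, $|\xi_j|\le\delta_n:=C(nh)^{-1/2}$. This tends to $0$ because $nh\ge nh^{2\beta-1}$.

If $\xi$ is centered, has variance $v$ and satisfies $|\xi|\le\delta$, Taylor's formula gives $|E\ee^{it\xi}-\ee^{-t^2v/2}|\le(|t|^3\delta+t^4\delta^2)v$. Apply this conditionally to each $\xi_j$, and use $|\prod z_j-\prod z_j'|\le\sum|z_j-z_j'|$ for numbers in the unit disc. Taking expectations, we get
\[
\Bigl|E\,\ee^{it\sum_j\xi_j}-E\,\ee^{-t^2V_n/2}\Bigr|\le(|t|^3\delta_n+t^4\delta_n^2)\,EV_n\to0 .
\]
Together with \eqref{Vn}, this proves that $T_n\tod\mathcal N(0,D_2g(x))$.

\textbf{The ratio.} Since $P(X_1=x)=0$, bounded convergence in \eqref{condf} and \eqref{condF} gives
\[
hEf_n=Ek\Bigl(\frac{x-X_1}h\Bigr)\to0,\qquad s_n:=1-EF_n\to1-F(x)>0 .
\]
In particular $h\tilde\lambda_n\to0$. Let $S_n=1-F_n$ in part 1), and $S_n=\max\{1-F_n,\epsilon_n\}$ in part 2). In the second case $\epsilon_n\le s_n$ for large $n$. So in both cases $|S_n-s_n|\le|F_n-EF_n|$, and Theorem \ref{variance} yields
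\begin{equation}\label{Sn}
\|S_n-s_n\|\le Ch/c_n=C(nh^{2\beta-1})^{-1/2}\to0 .
\end{equation}
On the event $\{S_n\ne0\}$, whose probability tends to $1$,
\[
c_n\Bigl(\frac{f_n}{S_n}-\tilde\lambda_n\Bigr)=\frac{N_n}{S_n},
\qquad\text{where}\quad N_n=T_n-c_n\tilde\lambda_n(S_n-s_n).
\]
By \eqref{Sn}, $\|N_n-T_n\|\le Ch\tilde\lambda_n\to0$. Slutsky's lemma gives $N_n/S_n\tod\mathcal N(0,\tau^2(x))$. This proves part 1), and also the same limit for $c_n(\lambda_n^*-\tilde\lambda_n)$.

\textbf{The centering in part 2).} We have $EN_n\to0$ because $ET_n=0$, and $\|N_n\|$ is bounded by Theorem \ref{variance}. Since $S_n\ge\epsilon_n$, the Cauchy--Schwarz inequality and \eqref{Sn} give
\[
c_n\bigl|E\lambda_n^*-\tilde\lambda_n\bigr|=\Bigl|E\frac{N_n}{S_n}\Bigr|
\le\frac{|EN_n|}{s_n}+\frac{\|N_n\|\,\|S_n-s_n\|}{\epsilon_ns_n}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{better}]
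By \eqref{condf} and \eqref{condF}, $Ef_n(x)=\int k(s)f(x-hs)\,ds$ and $EF_n(x)=\int k(s)F(x-hs)\,ds$. By Taylor's formula these equal $f(x)+O(h^2)$ and $F(x)+O(h^2)$. Hence $c_n(\tilde\lambda_n(x)-\lambda(x))=O\bigl((nh^{2\beta+5})^{1/2}\bigr)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fail}]
1) The event places $c_n(\lambda_n(x)-\tilde\lambda_n(x))$ in a deterministic interval of length $2A\sqrt h\to0$. Since $\tau^2(x)>0$, the distribution functions of these variables converge to a continuous limit, and hence converge uniformly. So the probability tends to $0$. The same argument applies to $\lambda_n^*(x)$.

2) The constant $D_1$ of \cite{Benjrada2025} is the integral over $\R$ of
\[
u\mapsto\frac1{\pi\beta_1}\int_0^\infty\cos(tu)\,t^\beta\phi_k(t)\,dt .
\]
In the example this function is $-k''$, so $D_1=0$. Also $F(0)=G(0)=1/2$ and $g(0)=Ef(-e_1)\le f(0)$. Thus $\sigma^2(0)=4D_2\,[g(0)-2f(0)]<0$.

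3) By \eqref{explicit}, $W_h>0$ on $[0,1]$, $M_h(0)=1/2$, and $M_h(1)\ge K(1)+k(1)>1$. So $M_h(y_0)=1$ for some $y_0\in(0,1)$. The variables $y_j=(x-Y_j)/h$ have a positive continuous joint density. At the point $(y_0,\dots,y_0)$, the numerator $f_n(x)$ is positive, the denominator $u=1-F_n(x)$ vanishes, and $\partial u/\partial y_1=-W_h(y_0)/n\ne0$. We may therefore use $(u,y_2,\dots,y_n)$ as coordinates near that point. Since $\int du/|u|$ diverges on each side of $0$, the positive and negative parts of $\lambda_n(x)$ both have infinite expectation.
\end{proof}

\end{document}
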